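# Divisibility and the limits of tree heuristics for survivable networks

Claude

*Autonomous unpublished manuscript*

Goemans and Bertsimas bounded the ratio between the cost of each of their two tree heuristics for survivable network design and the value of the cut relaxation. We determine all sets of connectivity types for which these bounds are tight. For both heuristics, this happens exactly when every type divides the next one, except that the second largest need only divide twice the largest. When every type divides the next, the first bound cannot be lowered by any weighted family of trees that covers each pair of vertices as often as its requirement. For the types $1,\dots,R$, the best guarantee attainable by such families, with fractional weights allowed, is $\log_2R+O(1)$, whereas the original bound is $2\ln R+O(1)$.

*Key words:* Survivable networks, tree heuristics, lower bounds, tree packing.

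## 1. Introduction

In the survivable network design problem, each vertex $i$ of a complete graph with nonnegative edge costs has an integer *type* $r_i\ge0$. The goal is a cheapest multiset of edges containing $\min(r_i,r_j)$ edge-disjoint paths between every two vertices $i$ and $j$.

Goemans and Bertsimas [5] used their parsimonious property to analyze two heuristics for this problem. The *tree heuristic* buys, for each $s\geq 1$, a minimum spanning tree on the vertices of type at least $s$. If the positive types are $\rho_1<\dots<\rho_p$ and $\rho_0=0$, its cost is at most
$$2\sum_{k=1}^p\frac{\rho_k-\rho_{k-1}}{\rho_k}$$
times the value of the linear programming (LP) relaxation. The *improved tree heuristic* replaces some of the trees by matchings. They asked whether the displayed bound is tight and showed that it is under a divisibility condition on the types. They gave no corresponding example for the improved heuristic. For the types $1,\dots,R$, their results place the worst case of the tree heuristic between $\lfloor\log_2R\rfloor+2$ and $2H_R$, where $H_R=\sum_{k\le R}1/k$.

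The factor $2H_R$ was later extended to much more general requirements [6]. Jain [9] obtained a factor of 2 by iterative rounding, and for a uniform requirement $k$ the factor is now $1+O(1/k)$ (see [11]). These later algorithms do not assemble the network from trees, and they do not tell us how good a network assembled from trees can be. The closest published lower bound that we know is due to Könemann et al. [10]. They study random forests that must connect prescribed pairs with probability $1$ or $2/l$, and they prove a loss of $4-4/l$. This equals the displayed bound for the types $2$ and $l$, although their requirements do not come from vertex types.

We obtain three results. First, the divisibility condition of [5] is necessary as well as sufficient, and the same condition decides tightness for the improved heuristic. The proof of necessity also shows that $2H_R$ overestimates the worst case of the tree heuristic by a constant factor as $R$ grows.

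Second, if every type divides the next, no choice of trees improves the displayed bound by any amount. The trees may have arbitrary vertex sets and fractional weights. We ask only that each pair of vertices lie together in trees of total weight at least its requirement.

Third, for the types $1,\dots,R$, the best guarantee of such a weighted family lies between $\lfloor\log_2R\rfloor+2$ and $\log_2R+2.84$. Asymptotically, weighted families can therefore improve the harmonic bound by a factor of $2\ln2$ and no more.

Section 2 fixes notation. Section 3 characterizes tightness, using a lemma proved in the Appendix. Section 4 gives the lower bound for arbitrary families of trees and Section 5 the matching construction. Section 6 lists what remains open.

## 2. The heuristics and their bounds

By [5, Theorem 3], we may assume that the costs $c$ satisfy the triangle inequality. Write $\delta(S)$ for the set of edges leaving $S$. The LP value is
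$$Z=\min\Big\{\sum_ec_ex_e:\ x\ge0,\ \ x(\delta(S))\ge\min(r_i,r_j)\text{ whenever }i\in S,\ j\notin S\Big\}.$$
We consider only instances with $Z>0$.

Let $L=\{\rho_1<\dots<\rho_p\}$ be the set of positive types. Put $\Delta_k=\rho_k-\rho_{k-1}$ and $V_k=\{i:r_i\ge\rho_k\}$. Let $M_k$ be the cost of a minimum spanning tree on $V_k$, and let $m_k$ be the cost of a cheapest perfect matching on the odd-degree vertices of that tree. As in the analysis of [5], we omit the optional local improvement step. The two heuristics then cost
$$Z_{\rm tree}=\sum_k\Delta_kM_k,\qquad Z_{\rm imp}=\sum_k\big(\lceil\Delta_k/2\rceil M_k+\lfloor\Delta_k/2\rfloor m_k\big).$$
It is shown in [5, Section 5] that
$$M_k\le2Z/\rho_k,\qquad m_k\le Z/\rho_k.\tag{1}$$
Hence $Z_{\rm tree}/Z$ and $Z_{\rm imp}/Z$ are at most
$$B(L)=\sum_k\frac{2\Delta_k}{\rho_k}\qquad\text{and}\qquad B'(L)=\sum_k\frac{\lceil3\Delta_k/2\rceil}{\rho_k},$$
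respectively. Let $f(L)$ and $f'(L)$ be the suprema of the two ratios over instances whose set of positive types is $L$. Missing types can be added at distance zero from a vertex of largest type without changing $Z$ or $Z_{\rm tree}$, so $f$ is the function studied in [5].

The *defect* of the type $\rho_k$ is $\varepsilon_k=1-\rho_kM_k/(2Z)\in[0,1]$. In these terms,
$$\frac{Z_{\rm tree}}Z=B(L)-\sum_k\frac{2\Delta_k}{\rho_k}\varepsilon_k,\qquad\frac{Z_{\rm imp}}Z\le B'(L)-\sum_k\frac{2\lceil\Delta_k/2\rceil}{\rho_k}\varepsilon_k.\tag{2}$$

Call $L$ *divisible* if $\rho_k$ divides $\rho_{k+1}$ for $1\le k<p$. Call it *almost divisible* if $\rho_k$ divides $\rho_{k+1}$ for $1\le k\le p-2$ and, when $p\ge2$, $\rho_{p-1}$ divides $2\rho_p$.

## 3. When the bounds are tight

**Theorem 1.** *For every nonempty finite set $L$ of positive integers, the following are equivalent:*

(a) *$L$ is almost divisible;*

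(b) *$f(L)=B(L)$;*

(c) *$f'(L)=B'(L)$.*

That (a) implies (b) is Theorem 9 of [5]. The necessity of (a) rests on the next lemma, which is proved in the Appendix. Its idea is that, when the defects are small, a typical cut around the vertices of high type breaks into pieces whose capacity is half the low type.

**Lemma 2.** *For every $Q\ge2$ there is a constant $C$ with the following property. Let $1/\eta\ge C$ be an integer and let $j\in\{2,3\}$. Suppose that an instance has positive types $\sigma_1<\dots<\sigma_j$, each of defect less than $\eta^3$, with $\sigma_j\le Q\sigma_1$ and $\sigma_{i+1}-\sigma_i\ge\sigma_1/Q$ for $i<j$.*

1. *If $j=2$, then $2\sigma_2/\sigma_1$ is within $C\eta$ of an integer.*
2. *If $j=3$, then $\sigma_2/\sigma_1$ is within $C\eta$ of an integer.*

For sufficiency, and again in Section 4, we use a version of the graphs of [5, Appendix 2], which are relatives of the diamond graphs of [8]. Let $L$ be almost divisible and let $N$ be a large even integer. Put $\beta_k=\rho_{k+1}/\rho_k$ for $k\le p-2$.

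- If $L$ is divisible, put $D=2$ and, when $p\geq 2$, $\beta_{p-1}=\rho_p/\rho_{p-1}$. Let $G_p$ be a cycle on $N$ vertices.
- Otherwise $D=2\rho_p/\rho_{p-1}\ge3$ is odd, and we put $\beta_{p-1}=1$. Let $G_p$ consist of $(D-1)/2$ copies of each edge of that cycle, together with the matching of opposite vertices.

In both cases $G_p$ is $D$-regular and $D$-edge-connected. Its vertices get type $\rho_p$. For $k=p-1,\dots,1$, obtain $G_k=(V_k,E_k)$ by replacing each edge of $G_{k+1}$ with a *bundle* of $\beta_k$ internally disjoint paths of $N$ edges. The new vertices get type $\rho_k$. Edges of $G_k$ have length $\ell_k=N^{k-1}$, and the costs are the distances in $G_1$.

Give each edge of $G_p$ capacity $\rho_p/D$, and each edge of $G_k$ capacity $\rho_k/2$ for $k<p$. Every cut of $G_k$ then has capacity at least $\rho_k$. A bundle carries as much flow as the edge it replaces, so the capacities on $G_1$ are feasible for the LP. Their cost $X\ge Z$ satisfies
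$$X=\tfrac12\rho_pN\ell_p=\tfrac12\rho_k|E_k|\ell_k\qquad(k<p).\tag{3}$$

**Proof of Theorem 1.** Suppose that (a) fails. If $\rho_{p-1}$ does not divide $2\rho_p$, apply Lemma 2 to $\rho_{p-1},\rho_p$. If $\rho_k$ does not divide $\rho_{k+1}$ for some $k\le p-2$, apply it to $\rho_k,\rho_{k+1},\rho_p$. In either case take $Q=\rho_p$ and $C\eta<1/\rho_p$. The relevant quotient is at distance at least $1/\rho_p$ from the integers. Every instance therefore has a defect of at least $\eta^3$, and (2) shows that both (b) and (c) fail.

Now assume (a). We add chords to $G_1$ that make the matchings expensive at all levels simultaneously. (For Christofides' heuristic, the case of one level, tight examples go back to [4].) At each level $k$, form *groups* of vertices and give each member a *position*, as follows.

- At level $p$, the only group is $V_p$, and all positions are equal.
- If $\beta_k\ge2$, the internal vertices of each bundle form a group. Positions are counted along the paths from one end of the bundle.
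- If $k=p-1$ and $\beta_k=1$, each $a\in V_p$ defines a group: the vertices that are $1,\dots,N/2-1$ edges away from $a$ in $G_{p-1}$. This number of edges is the position.

Join two members of a level-$k$ group by a chord of length $\ell_k$ whenever their positions differ by at most one. Take distances in the resulting graph as costs. We still have $Z\le X$.

We claim that distinct vertices of $V_k$ remain at distance at least $\ell_k$. Let $\hat G_k$ be $G_k$ with the chords of levels $k,\dots,p$. All its edges have length at least $\ell_k$. If $\beta_k\ge2$, the chords do not shorten the distance between the ends of a bundle, so $\hat G_k$ and $\hat G_{k+1}$ induce the same distances on $V_{k+1}$. If $\beta_{p-1}=1$, a path of $\hat G_{p-1}$ between two vertices of $V_p$ either uses a chord of length $\ell_p$ or visits the midpoint of a subdivided edge. In the latter case it has at least $N/2$ edges on each side of that midpoint. This proves the claim.

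List a level-$k$ group as $y_1,y_2,\dots$ in order of position. Each position occurs at least twice, so $y_sy_{s+1}$ and $y_sy_{s+2}$ are chords. Those with $s$ odd form a tree on the group in which at most two vertices have even degree. Both the number of groups and the number of vertices of $V_k$ outside the groups are $O(|V_k|/N)$. We can therefore complete these trees to a spanning tree $T_k$ of $V_k$ with $O(|V_k|/N)$ edges of $G_k$.

By the claim, $T_k$ is a minimum spanning tree. It has $(1-O(1/N))|V_k|$ vertices of odd degree, any two of which are at distance at least $\ell_k$. Since $|V_k|\ge(1-1/N)|E_k|$ for $k<p$, equation (3) gives
$$M_k\ge(1-O(1/N))\,2X/\rho_k,\qquad m_k\ge(1-O(1/N))\,X/\rho_k.$$
To remove ties, add $\tau>0$ to the cost of each edge of $T_1,\dots,T_p$ and $2\tau$ to every other cost. The triangle inequality is preserved, and each $T_k$ becomes the unique minimum spanning tree. Letting $\tau\to0$ and then $N\to\infty$ proves (b) and (c). $\square$

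Because Lemma 2 is invariant under scaling of the types, it also affects the leading term of the harmonic bound.

**Corollary 3.** *There is an absolute constant $\epsilon>0$ such that $f(\{1,\dots,R\})\le(2-\epsilon)\ln R+O(1)$.*

**Proof.** For $20\le k\le R/2$, put $k'=\lceil5k/4\rceil$, so that $2k'/k\in[2.5,2.6]$. Lemma 2 with $Q=4$ gives an absolute constant $\eta>0$ such that $\varepsilon_k+\varepsilon_{k'}\ge\eta^3$. Each type belongs to at most two of these pairs, and $k'\le2k$. Hence
$$\sum_{k=1}^R\frac{\varepsilon_k}k\ \ge\ \frac{\eta^3}4\sum_{20\le k\le R/2}\frac1k.$$
Now apply (2). $\square$

## 4. A lower bound for every union of trees

A *weighted union of trees* assigns a weight $\lambda_T\ge0$ to each tree $T$ in the complete graph, spanning or not, so that
$$\sum_{T:\ i,j\in V(T)}\lambda_T\ \ge\ \min(r_i,r_j)\qquad\text{for all }i\ne j.\tag{4}$$
Its cost is $\sum_T\lambda_Tc(T)$. With integer weights it is a survivable network, in which each required path is supplied by a separate copy of a tree. The tree heuristic produces such a union, as does any variant that uses Steiner trees or abandons the nested sets $V_k$.

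Let $Z_\cup$ be the least cost of a weighted union, and let $g(L)$ be the supremum of $Z_\cup/Z$ over instances whose set of positive types is $L$. Then $g(L)\le f(L)\le B(L)$.

**Theorem 4.** *If $L$ is divisible, then $g(L)=B(L)$. The value is approached by shortest-path metrics of series-parallel graphs. If in addition $\rho_1$ is even, the same holds with $Z$ replaced by the cost of an optimal survivable network.*

We use the series-parallel graph $G_1$ of Section 3, without chords, and exhibit a dual solution for (4). Let $\Pi_p$ consist of the $N-1$ pairs of consecutive vertices on a Hamiltonian path of the cycle $G_p$. For $k<p$, number the paths of each bundle of $G_k$ from $1$ to $\beta_k$. Let $\Pi_k$ consist of the pairs of internal vertices that have the same position on consecutively numbered paths of a bundle. For a graph $H$, let $\pi_k(H)$ count the pairs of $\Pi_k$ contained in $V(H)$.

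**Lemma 5.** *In this instance, every tree $T$ satisfies $c(T)\ge\sum_k\ell_k\pi_k(T)$.*

**Proof.** Replace the edges of $T$ by shortest paths. This gives a connected subgraph $F_1$ of $G_1$ that contains $V(T)$ and has length at most $c(T)$. Given $F_k$, let $F_{k+1}$ have vertex set $V(F_k)\cap V_{k+1}$, and let it contain an edge of $G_{k+1}$ when $F_k$ contains an entire path of the corresponding bundle. Each $F_k$ is connected or empty, and $\pi_k(F_k)\ge\pi_k(T)$. We show that
$$|E(F_k)|\ge\pi_k(F_k)+N|E(F_{k+1})|\qquad(k<p).\tag{5}$$

If $F_k$ avoids $V_{k+1}$, it lies in the interior of a single path, and the right side is zero. Otherwise, every internal vertex of a path that belongs to $F_k$ is joined in $F_k$, along that path, to one of its ends. So $F_k$ contains at least as many edges as internal vertices of each path.

In each bundle distinguish one path, choosing a path contained in $F_k$ if there is one. Charge each counted pair to its member on the path whose number is farther from that of the distinguished path. No vertex is charged twice, and no vertex of the distinguished path is charged. The edges of the other paths thus pay for the pairs, and the distinguished paths supply the term $N|E(F_{k+1})|$. This proves (5).

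Finally, $|E(F_p)|\ge\pi_p(F_p)$, because $F_p$ is connected or empty and the pairs of $\Pi_p$ form a forest. Multiply this inequality by $\ell_p$, multiply (5) by $\ell_k$, and add, using $N\ell_k=\ell_{k+1}$. $\square$

**Proof of Theorem 4.** Pairs in $\Pi_k$ have requirement $\rho_k$, so Lemma 5 and (4) give $Z_\cup\ge\sum_k\rho_k\ell_k|\Pi_k|$. We have $|\Pi_p|=N-1$, and $|\Pi_k|=(1-1/\beta_k)(1-1/N)|E_k|$ for $k<p$. By (3),
$$Z_\cup\ \ge\ 2X\Big(1-\frac1N\Big)\Big(1+\sum_{k<p}\Big(1-\frac{\rho_k}{\rho_{k+1}}\Big)\Big)=\Big(1-\frac1N\Big)B(L)\,X.$$
Recall that $X\ge Z$, and let $N\to\infty$. If $\rho_1$ is even, the solution of cost $X$ is integral. $\square$

## 5. The best guarantee for consecutive types

The powers of two in Theorem 4 force a loss of one unit for each doubling of the type. We now show that, for weighted unions, the intermediate types add only a constant to this loss.

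**Theorem 6.** *For every $L$, with $J=\lceil\rho_p/\rho_1\rceil$ and $H_0=0$,*
$$g(L)\le2+\frac{H_{J-1}}{\ln2}.$$

We use the following theorem of Bang-Jensen, Frank and Jackson [2]. Let $o$ be a vertex of an Eulerian digraph, and let $\lambda(o,v)$ be the maximum number of arc-disjoint paths from $o$ to $v$. For every $K$ there are $K$ arc-disjoint arborescences rooted at $o$, not necessarily spanning, such that each $v\ne o$ belongs to at least $\min(K,\lambda(o,v))$ of them. Using this theorem to turn an LP solution into a random tree is a known technique [12, 3]. We take unions of varying numbers of such trees.

**Proof.** Let $x$ be a rational optimal solution, choose an integer $n\geq 1$ with $nx$ integral, and let $o$ have type $\rho_p$. Replace each edge $e$ by $nx_e$ arcs in each direction, and apply the theorem with $K=n\rho_p$. A uniformly chosen arborescence gives a random tree $T$ containing $o$ with
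$$\mathbb E\,c(T)\le2Z/\rho_p,\qquad\Pr[v\in V(T)]\ge r_v/\rho_p.\tag{6}$$
The union of $j$ independent copies of $T$ is connected. Let $T^{(j)}$ be a spanning tree of it.

Fix two vertices $u,v$ of positive type, and put $q=\min(r_u,r_v)/\rho_p$. After refining the probability space, choose subevents of $\{u\in V(T)\}$ and $\{v\in V(T)\}$ of probability exactly $q$. Inclusion–exclusion gives
$$\Pr[u,v\in V(T^{(j)})]\ \ge\ P_j:=1-2(1-q)^j+\max(0,1-2q)^j.$$

Put $\omega_1=2\ln2-1$ and $\omega_j=1/(j(j-1))$ for $j\ge2$. We claim that
$$\sum_{j\ge1}\omega_jP_j\ge2q\ln2.\tag{7}$$
Use the identity $\sum_{j\ge2}\omega_jz^j=z+(1-z)\ln(1-z)$ for $0\le z\le1$. If $q\le\frac12$, then $P_1=0$, and the left side of (7) equals
$$1-2(1-q+q\ln q)+(1-2q+2q\ln 2q)=2q\ln2.$$
If $q>\frac12$, it equals $2(2q-1)\ln2-2q\ln q$. With $y=2q\in[1,2]$, inequality (7) then reads $y\ln y\le2(y-1)\ln2$, which holds by convexity.

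Let $\kappa=\rho_p/(2\ln2)$. For each $j\le J$, distribute weight $\kappa\omega_j$ according to the law of $T^{(j)}$. Put the remaining weight $\kappa\sum_{j>J}\omega_j=\kappa/J$ on a minimum spanning tree of $V_1$. Since $P_j\le1$, inequality (7) shows that $u$ and $v$ lie together in trees of weight at least $q\rho_p$. Thus (4) holds. By (1) and (6), the cost is at most
$$\kappa\Big(\frac{2Z}{\rho_p}\sum_{j\le J}j\omega_j+\frac{2Z}{J\rho_1}\Big)\le\frac Z{\ln2}\big(\omega_1+H_{J-1}+1\big)=\Big(2+\frac{H_{J-1}}{\ln2}\Big)Z.\qquad\square$$

**Corollary 7.** *For every $R\ge1$,*
$$\lfloor\log_2R\rfloor+2\ \le\ g(\{1,\dots,R\})\ <\ \log_2R+2.84.$$

**Proof.** For the lower bound, apply Theorem 4 to the powers of two up to $R$. Adding the missing types at distance zero from a vertex of largest type leaves $Z$ unchanged and does not decrease $Z_\cup$. For the upper bound, use Theorem 6 and $H_{R-1}<\ln R+0.578$. $\square$

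## 6. Concluding remarks and extensions

Divisibility cannot be weakened to almost divisibility in Theorem 4. For $L=\{2,3\}$, put weight $3/2$ on the random tree of (6) and weight $3/2$ on a minimum spanning tree of $V_1$. The random tree contains all vertices of type 3, and it contains any two vertices of $V_1$ with probability at least $1/3$. Hence $g(L)\le5/2$, whereas $f(L)=8/3$. We have not determined $g(L)$ for the sets that are almost divisible but not divisible.

For the tree heuristic on the types $1,\dots,R$, the coefficient of $\ln R$ lies between $1/\ln2$ and the number $2-\epsilon$ of Corollary 3. Its exact value remains open.

Finally, Theorem 6 uses fractional weights. An optimal weighted union can be taken rational, so it becomes integral once all types are multiplied by a suitable integer depending on the instance. We do not know whether integer weights achieve $\log_2R+O(1)$ without this scaling.

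## Appendix: Proof of Lemma 2

Constants in $O(\cdot)$ depend only on $Q$, and $\eta$ is small in terms of $Q$. Let $x$ be an optimal LP solution, and scale $x$ and the types so that $\sigma_1=1$. For each *level* $i\le j$, let $U_i$ be the set of vertices of type at least $\sigma_i$. Fix a root $o\in U_j$.

Take a large integer $\Lambda$. Replace each edge $e$ in the support of $x$ by a path of $2\lfloor\Lambda c_e\rfloor+2$ edges of unit length and weight $x_e$, and keep the component containing $o$. We work in this graph from now on. Let $W$ be its total edge weight, and write $d(S)$ for the weight of $\delta(S)$. Subdivision preserves maximum flows, so
$$d(S)\ge\sigma_i\quad\text{whenever }S\cap U_i\ne\emptyset\text{ and }o\notin S.\tag{8}$$

Let $\mu_i$ be the length of a minimum spanning tree of $U_i$ in the graph metric. Distances between original vertices are at least $2\Lambda$ times their costs, and $W\le2\Lambda Z+2\sum_ex_e$. For large $\Lambda$, the hypothesis on the defects therefore gives
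$$W-\sigma_i\mu_i/2\le\eta^3W.\tag{9}$$

**Step 1: Moats.** We use the moats of [1, 7]. Let $t_i(y)$ be the distance from the vertex $y$ to $U_i$. The graph is bipartite with $U_i$ on one side, so $t_i$ differs by exactly one at the two ends of each edge $e$. Let $t_i(e)$ be the smaller value.

A level-$i$ *cluster at time $t$*, for an integer $t\geq 0$, is the vertex set $K$ of a component of the subgraph induced by $\{y:t_i(y)\le t\}$. Its *core* $K\cap U_i$ is nonempty. The clusters of one level form a laminar family. We call the pair $(K,t)$ a *moat*, and we call it *proper* if $o\notin K$. At each level, every edge $e$ lies in $\delta(K)$ for exactly one moat $(K,t)$, and that moat has $t=t_i(e)$.

Let $n_t$ be the number of level-$i$ clusters at time $t$. Two vertices of $U_i$ share a cluster exactly when they are linked by a sequence in $U_i$ with consecutive distances at most $2t$. By Kruskal's algorithm, a minimum spanning tree thus has $n_t-1$ edges longer than $2t$. All its edges have even length, so the number of proper moats is $\sum_t(n_t-1)=\mu_i/2$.

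Define the *excess* of a moat as $d(K)-\sigma_i$ if it is proper, and as $d(K)$ otherwise. By (8) and (9), excesses are nonnegative and sum to at most $\eta^3W$ at each level. In particular $W\ge\sigma_i\mu_i/2$, which tends to infinity with $\Lambda$.

**Step 2: Most edges are good.** A proper moat $(K,t)$ is *stable* if its core is the core of a cluster at every time $u$ with $|u-t|\le\eta t$. For an edge $e$ with level-$i$ moat $(K,t)$, let $K_i(e)$ be the cluster at time $t+\lfloor\eta t\rfloor$ that contains $K$. Call $e$ *good* if the following hold at every level $i$:

(i) $t_i(e)\ge1/\eta$;

(ii) the moat of $e$ is proper and stable;

(iii) $d(K_i(e))\le\sigma_i+\eta^2$;

(iv) if $i<j$, then $t_i(e)\le\eta^2t_{i+1}(e)$.

The other edges are *bad*. We show that they have total weight $O(\eta)W$.

Condition (i) fails on at most $2/\eta$ edges of each subdivided path. Their weight is at most $\eta W$ when $\Lambda$ is large.

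For (ii), consider a core that avoids $o$ and ceases to be a core at time $b$. It gives at most $\eta b$ unstable moats at each end of its lifetime. At most $2(n_{b-1}-n_b)$ cores disappear at time $b$, and $\sum_b2b(n_{b-1}-n_b)=\mu_i$. So there are at most $2\eta\mu_i\le4\eta W$ unstable proper moats.

For (iii), passing from time $t$ to time $t+\lfloor\eta t\rfloor$ maps the stable moats injectively to proper moats. At most $\eta W$ moats have excess above $\eta^2$, so (iii) fails for at most $\eta W$ stable moats. Any $m$ proper moats, together with all improper ones, carry weight at most $Qm+\eta^3W$. This accounts for (ii) and (iii).

For (iv), let $P_t$ be the union of the level-$i$ clusters at time $t$ that meet $U_{i+1}$. Such a cluster $K$ either contains $o$ or has $d(K)\ge\sigma_{i+1}$. In both cases its excess is at least $d(K)/Q^2$. Hence $\sum_td(P_t)\le Q^2\eta^3W$.

Now let $(K,h)$ be a proper moat of level $i+1$, and put $t=\lfloor\eta^2h\rfloor$. By (8), $d(K\cap P_t)\ge\sigma_{i+1}$. An edge leaving $K\cap P_t$ is either an edge of $\delta(K)$ that satisfies (iv) at level $i$, or an edge of $\delta(P_t)$ with both ends in $K$. So the weight of the edges of $\delta(K)$ violating (iv) is at most the excess of $(K,h)$ plus the weight of $\delta(P_t)$ inside $K$. The clusters at a given time are disjoint, and each $t$ arises from $\eta^{-2}$ values of $h$. Including the improper moats, the violations have weight at most $\eta^3W+Q^2\eta W$.

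**Step 3: A typical cut.** Consider the proper moats of the top level $j$. Call such a moat at time $h$ *irregular* if there is an interval of times, containing $h$ and lying within the lifetime of its core, over which the moats of that core have average excess above $\eta^2$. For each core, a minimal family of such intervals covering its irregular times covers no time more than twice. There are therefore at most $2\eta W$ irregular moats.

There are at least $W/(2Q)$ proper moats in all. By Step 2 and Markov's inequality, at least half of them carry bad edges of weight only $O(\eta)$. Fix one of these, $(S,h)$, that is not irregular. Since $d(S)\ge1$, the cut $\delta(S)$ contains a good edge, so the moat is stable.

For $|u-h|\le\eta h$, let $S_u$ be the cluster at time $u$ with the same core as $S$, and let $\xi_u=d(S_u)-\sigma_j$. For every interval $I\ni h$ in this range,
$$\sum_{u\in I}\xi_u\le\eta^2|I|.\tag{10}$$
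For a vertex set $A$, let $w_u(A)$ be the weight of the edges of $\delta(S_u)$ with both ends in $A$.

**Step 4: Pieces of half capacity.** Let $e\in\delta(S)$ be good and let $i<j$. Put $t=t_i(e)$ and $b=t+\lfloor\eta t\rfloor$. Choose $v\in U_i$ at distance $t$ from an end of $e$, and let $N_i(e)$ be the ball of radius $b$ around $v$. This ball contains both ends of $e$ and lies in $K_i(e)$.

*Claim. If $A\supseteq N_i(e)$, $A\cap U_j=\emptyset$ and $d(A)\le\sigma_i+2\eta^2$, then $|w_h(A)-\sigma_i/2|\le18\eta$.*

Write $w_u=w_u(A)$. Split $d(A)=a_u+a'_u$, where $a_u$ is the weight of the edges of $\delta(A)$ whose end in $A$ belongs to $S_u$. Then $a_u$ is nondecreasing in $u$, and $a'_u$ is nonincreasing. By (8),
$$\sigma_j\le d(S_u\setminus A)\le d(S_u)-w_u+a_u,\qquad\sigma_j\le d(S_u\cup A)\le d(S_u)-w_u+a'_u.$$
Therefore
$$w_u\le\min(a_u,a'_u)+\xi_u\le\sigma_i/2+\eta^2+\xi_u.\tag{11}$$
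As $\xi_h\le\eta^2$, this gives the upper bound in the claim.

If $v\in S$, then $a_h+w_h=d(A\cap S)\ge\sigma_i$, and so $a'_h\le w_h+2\eta^2$. If $v\notin S$, the set $A\setminus S$ gives $a_h\le w_h+2\eta^2$ in the same way. By (11) and monotonicity,
$$w_u\le w_h+2\eta^2+\xi_u\tag{12}$$
for all $u\ge h$ in the range in the first case, and for all $u\le h$ in the second.

Let $I$ be the interval of $2b$ integers starting at $t_j(v)-b$. Since $h-t\le t_j(v)\le h+t+1$, it contains at least $b-t\geq1$ integers $u\ge h$ and at least $b-t$ integers $u\le h$. By (iv), every $u\in I$ satisfies $|u-h|\le2b\le4\eta^2h\le\eta h$.

An edge with both ends in $N_i(e)$ has a $t_j$-value $u\in I$. We check that it lies in $\delta(S_u)$. Its ends are within distance $2b$ of $S$, so they belong to $S_{h+2b}$. Its cluster at time $u$ is thus contained in $S_{h+2b}$. That cluster then meets the core of $S$, and so it equals $S_u$.

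The balls of radii $0,\dots,b-1$ around $v$ define disjoint cuts consisting of such edges, and each has weight at least $\sigma_i$ by (8). Use (12) for $b-t$ values of $u$, use (11) for the others, and apply (10):
$$\sigma_ib\ \le\ \sum_{u\in I}w_u\ \le\ \sigma_ib-(b-t)(\sigma_i/2-w_h)+6b\eta^2.$$
By (i), $b/(b-t)\le3/\eta$. Hence $w_h\ge\sigma_i/2-18\eta$, and the claim is proved.

**Step 5: Counting the pieces.** Let $e\in\delta(S)$ be good and let $i<j$. The set $K_i(e)$ avoids $o$ by (ii), and $d(K_i(e))<\sigma_{i+1}$ by (iii). By (8) it is disjoint from $U_{i+1}$, and hence from $U_j$. So the claim applies to it.

Suppose that $j=2$. The maximal sets among the $K_1(e)$, for good $e\in\delta(S)$, are disjoint. Each contains edges of $\delta(S)$ of weight $\sigma_1/2+O(\eta)$, so their number $m$ is $O(1)$. Together they contain all good edges of $\delta(S)$. Since $d(S)=\sigma_2+O(\eta^2)$, we obtain $\sigma_2=m\sigma_1/2+O(\eta)$. This is part 1.

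Suppose that $j=3$. Let $K$ be maximal among the sets $K_2(e)$ for good $e\in\delta(S)$. By the claim, $w_h(K)=\sigma_2/2+O(\eta)$. Take any good $e\in\delta(S)$ with both ends in $K$. Laminarity and maximality give $K_2(e)\subseteq K$. By (i) and (iv), the ball $N_1(e)$ has diameter at most $4\eta^2t_2(e)\le\lfloor\eta t_2(e)\rfloor$, so it lies in $K_2(e)$. Thus $A(e)=K_1(e)\cap K$ contains $N_1(e)$. By submodularity, (iii) and (8),
$$d(A(e))\le d(K_1(e))+d(K)-d(K_1(e)\cup K)\le\sigma_1+2\eta^2.$$
The claim now gives $w_h(A(e))=\sigma_1/2+O(\eta)$. The maximal sets $A(e)$ are disjoint subsets of $K$, and they contain all good edges of $\delta(S)$ inside $K$. As before, their number $m$ is $O(1)$, and $\sigma_2/2=m\sigma_1/2+O(\eta)$. This is part 2. $\square$
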